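# A leave-one-out proof of the convergence of nested hybrid filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested hybrid filters estimate the static parameters of a dynamical model with $N$ particles, weighted by noisy and biased likelihood estimates. Pérez-Vieites, Mariño and Míguez proved that the output converges in $L_p$, at rate $N^{-1/2}$, to a perturbed posterior distribution. We give a short proof of their theorem that imports no moment inequality for sums and no result on particle filters. A whole step of the filter is written as one sum, which is bounded by deleting one of its terms. The tools are the mean value theorem and Hölder's inequality, and the constants are explicit. A variant of the computation, together with an example, shows that the rate is guaranteed exactly when the likelihood estimates have moments of order $\max\{2,1+p/2\}$.

## I. Introduction

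Forecasting a dynamical system usually requires learning its parameters while the data arrive. The nested hybrid filter (NHF) of Pérez-Vieites, Mariño and Míguez [1] does this with a cloud of parameter values. Each value carries its own state filter, which supplies an estimate of its likelihood. The main theorem of [1] says that the cloud converges at the Monte Carlo rate, although these estimates are random and biased and the particles are artificially perturbed, or *jittered*. This paper simplifies the proof of that theorem.

### A. State of the art

The closest arguments that we know fall into three groups.

- *Stage-by-stage induction.* The error is followed through sampling, weighting and resampling, with a lemma for each stage [2–5]. The proof in [1] is of this kind. Its jittering and resampling lemmas are taken from [3] and [4]. Its weighting lemma expands an even power of a sum and appeals to a count of the surviving terms.
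- *Martingale decompositions.* Local sampling errors are transported by a Feynman–Kac semigroup and bounded with inequalities of Burkholder or Marcinkiewicz–Zygmund type [6].
- *Recursions for a distance between random measures.* Rebeschini and van Handel [7, Section 1.1] give the shortest argument we know for the bootstrap filter. It treats $p=2$ and exact likelihoods that are bounded above and away from zero. It rests on the variance formula for an independent sum, so a moment inequality must be added when $p>2$.

Unbounded weights have also been studied. Mbalawata and Särkkä [8] obtain $L_2$ and $L_4$ bounds for particle filters from second and fourth moments, respectively. For one importance sampling step with bounded test functions, Deligiannidis et al. [9, Theorem 2.2] obtain $L_p$ bounds from moments of order $p\ge2$.

### B. Contribution

We treat resampling, jittering and likelihood estimation as a single random draw per particle, and we do not centre the resulting sum. Deleting one term then bounds the three sources of noise, the jittering bias and the inherited error in the same inequality. This replaces the three lemmas of [1] and the moment inequalities behind them. There is no term counting, symmetrization, martingale inequality or reduction to even $p$.

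Several ingredients are borrowed. We run the recursion on the weighted measures, with a supremum over test functions, as in [7]. The identity that removes the normalization is standard [2, 3]. Lemma 1 is a bound of Marcinkiewicz–Zygmund type, and deleting a summand is the basic device of Stein's method [10]. Related proofs of moment inequalities are due to Chatterjee [11, Theorem 1.5(iii)], who uses exchangeable pairs, and to Chen, Raič and Thành [12, Proposition 2.2], who use zero biasing.

Our contribution is to show that a crude, uncentred form of this device carries the whole theorem. We also determine the exact moment condition (Theorem 2), which we have not seen elsewhere. The proof of the main theorem does not depend on that addition.

### C. Organization of the paper

Section II recalls the algorithm, Section III states the assumptions and results, and Section IV concludes. Appendix A contains the complete proof of the main theorem. Appendix B proves Theorem 2.

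### D. Notation

The parameter $\theta$ takes values in a Borel set $D\subseteq\mathbb R^{d_\theta}$. We write $B(D)$ for the bounded measurable real functions on $D$, with supremum norm $\|h\|_\infty$, and $(h,\mu)=\int h\,d\mu$. For a real random variable $X$, we write $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. The observations are fixed, so expectations refer only to the randomness of the algorithm.

## II. Nested hybrid filtering

Let $\mu_0$ be the prior and let $u_n(\theta)$ be the likelihood of the $n$-th observation given the earlier ones. The state filters enter the analysis only through the non-negative estimates $\hat u_n(\theta)$ that they return.

**Algorithm 1** (NHF [1]).

**Inputs:** the sample size $N$, the prior $\mu_0$ and a Markov kernel $\kappa_N$ on $D$.

**Procedure:**

1. *Initialization.* Sample $\theta_0^1,\dots,\theta_0^N$ independently from $\tilde\mu_0^N:=\mu_0$.
2. *Recursive step*, $n\ge1$.
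   - (a) Independently for each $i$, sample $\bar\theta_n^i$ from $\kappa_N(d\theta|\theta_{n-1}^i)$ and compute $U_n^i=\hat u_n(\bar\theta_n^i)$.
   - (b) Form $\tilde\mu_n^N=\sum_i w_n^i\delta_{\bar\theta_n^i}$, where $w_n^i=U_n^i/\sum_jU_n^j$.
   - (c) Sample $\theta_n^1,\dots,\theta_n^N$ independently from $\tilde\mu_n^N$.

**Outputs:** the measures $\mu_n^N=\frac1N\sum_i\delta_{\theta_n^i}$.

If all the $U_n^i$ vanish, any probability weights may be used in (b).

Let $\mathcal F_n$ be the $\sigma$-algebra generated by the algorithm up to step (b) at time $n$, that is, *before* resampling. Let $\mathcal F_0$ be trivial. Given $\mathcal F_{n-1}$, the $N$ triples $(\theta_{n-1}^i,\bar\theta_n^i,U_n^i)$ are independent.

## III. Convergence analysis

We use the assumptions of [1]. That paper writes $p$ both for the order of the moments and for the order of the error norm. We call the former $q$.

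**A.1.** For every $\theta\in D$ we have $\hat u_n(\theta)=\bar u_n(\theta)+m_n(\theta)$, where
$$\mathbb E[m_n(\theta)]=0,\qquad \mathbb E|m_n(\theta)|^q\le\sigma^q<\infty .$$
The mean is $\bar u_n=u_n+b_n$, with a bounded deterministic bias $b_n$.

As in [1], when the estimator is evaluated at a particle, these relations are understood conditionally on that particle and on the past.

**A.2.** Each $\bar u_n$ is strictly positive and belongs to $B(D)$.

**A.3.** There is a constant $c_\kappa<\infty$ such that, for all $N$ and all $h\in B(D)$,
$$\sup_{\theta'\in D}\int|h(\theta)-h(\theta')|\,\kappa_N(d\theta|\theta')\le\frac{c_\kappa\|h\|_\infty}{\sqrt N}.$$

The limit measures are the posteriors obtained with $\bar u_n$ in place of $u_n$:
$$\bar\mu_0=\mu_0,\qquad (h,\bar\mu_n)=\frac{(h\bar u_n,\bar\mu_{n-1})}{(\bar u_n,\bar\mu_{n-1})}.$$
By A.2, the numbers
$$\beta_n=\frac{\|\bar u_n\|_\infty+\sigma}{(\bar u_n,\bar\mu_{n-1})}$$
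are finite and at least $1$. The following is Theorem 1 of [1], with explicit constants.

**Theorem 1.** *Fix the observations up to a time $n_o<\infty$ and let $p\ge1$. Suppose that A.1 holds with $q\ge\max\{p,2\}$, and that A.2 and A.3 hold. Then, for all $h\in B(D)$, $N\ge1$ and $0\le n\le n_o$,*
$$\|(h,\mu_n^N)-(h,\bar\mu_n)\|_p\le\frac{c_n\|h\|_\infty}{\sqrt N},\tag{1}$$
*where $c_0=4q$ and $c_n=2\beta_n(c_{n-1}+c_\kappa)+4q$.*

**Proof:** Given in Appendix A. $\square$

In particular, (1) holds for every $p\ge1$ when A.1 holds for every order. The statement in [1] does not spell out the relation between the two orders, but its proof uses moments of an even order $q\ge p$. Some relation is unavoidable. The next result identifies it, and so covers every reading of that statement which is true.

**Theorem 2.** *Let $p,q\ge1$. Assumptions A.1–A.3 imply (1), with some finite constants $c_n$ independent of $N$ and $h$, if and only if*
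$$q\ge\max\{2,\,1+p/2\}.$$

**Proof:** Given in Appendix B. $\square$

For example, third moments give the rate in $L_4$, whereas a finite variance guarantees it only for $p\le2$.

## IV. Conclusions

The convergence of the NHF follows from one leave-one-out inequality and one algebraic identity. The likelihood estimates may be unbounded, and their means need not be bounded away from zero. As in [1], the result concerns a finite horizon and the perturbed posterior $\bar\mu_n$, and A.1 remains a hypothesis on the chosen state filters.

## Appendix A: Proof of Theorem 1

### 1. Outline of the proof

Since $L_p$ norms increase with $p$, we may take $p=q\ge2$. We first bound a sum whose terms have small conditional means. We then apply this bound to a full step of the filter.

### 2. Deleting one term

**Lemma 1.** *Let $p\ge2$ and let $\xi_1,\dots,\xi_N$ be conditionally independent given a $\sigma$-algebra $\mathcal F$, with*
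$$\|\xi_i\|_p\le s,\qquad \|\mathbb E[\xi_i|\mathcal F]\|_p\le a/\sqrt N .$$
*Then $X=N^{-1/2}\sum_i\xi_i$ satisfies $\|X\|_p\le a+2ps$.*

**Proof:** Put $\phi(x)=|x|^{p-1}\operatorname{sgn}x$ and $X_i=X-\xi_i/\sqrt N$. The variable $W_i=|X|+|\xi_i|$ dominates $|X|$, $|X_i|$ and $|\xi_i|$, and $\|W_i\|_p\le r:=\|X\|_p+s<\infty$. The mean value theorem gives $\sqrt N\,|\phi(X)-\phi(X_i)|\le pW_i^{p-1}$. Since $\xi_i$ and $X_i$ are independent given $\mathcal F$,
$$\sqrt N\,\mathbb E[\xi_i\phi(X)]\le\sqrt N\,\mathbb E\big[\mathbb E[\xi_i|\mathcal F]\,\phi(X_i)\big]+p\,\mathbb E\big[|\xi_i|W_i^{p-1}\big]\le(a+ps)\,r^{p-1},\tag{2}$$
where the last step is Hölder's inequality. The average of the left side over $i$ is $\mathbb E|X|^p=(r-s)^p$. By convexity, this is at least $r^p-ps\,r^{p-1}$. Hence $r\le a+2ps$. $\square$

### 3. The induction

Dividing $\hat u_n$ and $\bar u_n$ by the constant $(\bar u_n,\bar\mu_{n-1})$ changes neither the algorithm nor $\bar\mu_n$. We may therefore assume that
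$$(h,\bar\mu_n)=(h\bar u_n,\bar\mu_{n-1}),\qquad\|\bar u_n\|_\infty\le\beta_n,\qquad\|U_n^i\|_p\le\beta_n .$$
Fix $N$ and define
$$e_n=\sup_{\|h\|_\infty\le1}\sqrt N\,\|(h,\tilde\mu_n^N)-(h,\bar\mu_n)\|_p,$$
so that $e_0=0$. For $n\ge1$ and $\|h\|_\infty\le1$, put
$$\xi_i=U_n^i\,h(\bar\theta_n^i)-(h,\bar\mu_n),\qquad X(h)=N^{-1/2}\sum_i\xi_i .$$
The $\xi_i$ are independent given $\mathcal F_{n-1}$, and $\|\xi_i\|_p\le2\beta_n$. With $g=h\bar u_n$, assumption A.1 gives
$$\mathbb E[\xi_i|\mathcal F_{n-1}]=\iint g(\theta)\,\kappa_N(d\theta|\theta')\,\tilde\mu_{n-1}^N(d\theta')-(g,\bar\mu_{n-1}).$$
By A.3, the double integral is within $\beta_nc_\kappa/\sqrt N$ of $(g,\tilde\mu_{n-1}^N)$. Lemma 1 thus applies with $a=\beta_n(e_{n-1}+c_\kappa)$, and yields
$$\|X(h)\|_p\le\beta_n(e_{n-1}+c_\kappa+4p).\tag{3}$$
Since $\sum_iU_n^ih(\bar\theta_n^i)=(h,\tilde\mu_n^N)\sum_iU_n^i$, we have
$$\sqrt N\,\big[(h,\tilde\mu_n^N)-(h,\bar\mu_n)\big]=X(h)-(h,\tilde\mu_n^N)\,X(1).\tag{4}$$
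As $|(h,\tilde\mu_n^N)|\le1$, (3) and (4) give $e_n\le2\beta_n(e_{n-1}+c_\kappa+4p)$. By induction, $e_n+4p\le c_n$.

Finally, for $n\ge0$, apply Lemma 1 to the variables $h(\theta_n^i)-(h,\bar\mu_n)$, with $\mathcal F=\mathcal F_n$, $a=e_n$ and $s=2$. This gives
$$\sqrt N\,\|(h,\mu_n^N)-(h,\bar\mu_n)\|_p\le e_n+4p,\tag{5}$$
and (1) follows by scaling $h$. $\square$

*Remark.* The law of each estimate may even depend on the whole jittered cloud, provided that the estimates are independent and satisfy A.1 given that cloud and the past. In that case, split $\xi_i$ into $g(\bar\theta_n^i)-(h,\bar\mu_n)$ and $h(\bar\theta_n^i)m_n(\bar\theta_n^i)$. Apply Lemma 1 to the first part as above, and to the second with $a=0$, conditioning on the cloud and the past. The two values of $s$ add up to at most $2\beta_n$, so (3) is unchanged.

## Appendix B: Proof of Theorem 2

### 1. Sufficiency

The left side of (4) never exceeds $2\sqrt N$ in absolute value, so we can ignore the excess of $|X(h)|$ over $\sqrt N$. Let $T(x)=\min\{|x|,\sqrt N\}$. It is enough to treat $q\ge2$ and $p=2q-2$.

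**Lemma 2.** *For these $p$ and $q$, let $\xi_1,\dots,\xi_N$ be conditionally independent given $\mathcal F$, with*
$$\mathbb E[(1+|\xi_i|)^q|\mathcal F]\le K\ \text{ a.s.},\qquad\|\mathbb E[\xi_i|\mathcal F]\|_p\le a/\sqrt N.$$
*Then $X=N^{-1/2}\sum_i\xi_i$ satisfies $\|T(X)\|_p\le a+3pK$.*

**Proof:** Put $\phi(x)=T(x)^{p-1}\operatorname{sgn}x$, $X_i=X-\xi_i/\sqrt N$ and $V_i=1+T(X_i)$. The function $T$ is subadditive. Also $T(\xi_i/\sqrt N)\le|\xi_i|^{1/2}$, because a minimum is at most a geometric mean. Since $\mathbb E|\xi_i|^{p/2}\le K$ and $K\ge1$, it follows that
$$\|V_i\|_p\le r:=\|T(X)\|_p+2K.$$
It also follows that $T\le V_i(1+|\xi_i|)^{1/2}$ on the interval between $X_i$ and $X$. The function $\phi$ is Lipschitz, with $|\phi'|\le pT^{p-2}$ almost everywhere. Since $2+(p-2)/2=q$ and $V_i\ge1$,
$$\sqrt N\,|\xi_i|\,|\phi(X)-\phi(X_i)|\le p\,(1+|\xi_i|)^qV_i^{p-1}.$$
By conditional independence, the right side has expectation at most $pKr^{p-1}$. As in (2), we obtain
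$$\sqrt N\,\mathbb E[\xi_i\phi(X)]\le(a+pK)r^{p-1}.$$
The average of the left side over $i$ is
$$\mathbb E[X\phi(X)]\ge\mathbb E[T(X)^p]=(r-2K)^p\ge r^p-2pKr^{p-1}.$$
Hence $r\le a+3pK$. $\square$

Now rescale $\hat u_n$ and define $e_n$, $\xi_i$ and $X(h)$ as in Appendix A. Lemma 2 applies with $a=\beta_n(e_{n-1}+c_\kappa)$ and $K=(3\beta_n)^q$. The absolute value of (4) is at most
$$\min\{2\sqrt N,\ |X(h)|+|X(1)|\}\le2T(X(h))+2T(X(1)).$$
Therefore
$$e_n\le4\beta_n(e_{n-1}+c_\kappa)+12p(3\beta_n)^q,$$
and each $e_n$ is bounded uniformly in $N$. Inequality (5) involves only bounded variables, so it still holds and gives (1).

### 2. Necessity

Take $D=[-1,1]$ with the uniform prior, $\kappa_N(\cdot|\theta)=\delta_\theta$, a constant likelihood and $h=\operatorname{sgn}$. Fix $\alpha>q$. Let the estimates $U^i=U_1^i$ be independent of each other and of the particles, with
$$\mathbb P(U^i>t)=t^{-\alpha},\qquad t\ge1.$$
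Their mean is $\lambda=\alpha/(\alpha-1)$. Assumptions A.1–A.3 hold, and $(h,\bar\mu_1)=0$.

Let $I$ be the index of the largest weight. Given all the weights and the sign $h(\bar\theta_1^I)$, the conditional mean of $(h,\mu_1^N)$ is $w_1^Ih(\bar\theta_1^I)$. Jensen's inequality gives $\mathbb E|(h,\mu_1^N)|^p\ge\mathbb E[(w_1^I)^p]$.

For $(2N)^{1/\alpha}\le t\le2N$, consider the disjoint events
$$A_i=\Big\{U^i>t,\quad U^j\le t\text{ for all }j\ne i,\quad\sum_{j\ne i}U^j\le4\lambda N\Big\}.$$
Independence, the union bound and Markov's inequality give $\mathbb P(A_i)\ge t^{-\alpha}(1-\frac12-\frac14)$. On $A_i$ we have $w_1^I\ge t/(t+4\lambda N)\ge t/(6\lambda N)$. Thus
$$\mathbb E|(h,\mu_1^N)|^p\ge\frac{N}{4t^\alpha}\Big(\frac{t}{6\lambda N}\Big)^p.\tag{6}$$

- If $q<1+p/2$, choose $\alpha\in(q,1+p/2)$ and $t=2N$. The right side of (6) is a positive constant times $N^{1-\alpha}$.
- If $q<2$, choose $\alpha\in(q,2)$ and $t=(2N)^{1/\alpha}$. The right side of (6) is a positive constant times $N^{-p(1-1/\alpha)}$.

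In both cases the lower bound decays more slowly than $N^{-p/2}$, so (1) fails at $n=1$. $\square$

## References

[1] S. Pérez-Vieites, I. P. Mariño and J. Míguez, A probabilistic scheme for joint parameter estimation and state prediction in complex dynamical systems, arXiv:1708.03730.

[2] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.* 50 (2002), 736–746.

[3] D. Crisan and J. Míguez, Nested particle filters for online parameter estimation in discrete-time state-space Markov models, *Bernoulli* 24 (2018); arXiv:1308.1883.

[4] J. Míguez, D. Crisan and P. M. Djurić, On the convergence of two sequential Monte Carlo methods for maximum a posteriori sequence estimation and stochastic global optimization, *Stat. Comput.* 23 (2013).

[5] F. R. Crucinio and A. M. Johansen, Properties of marginal sequential Monte Carlo methods, arXiv:2303.03498.

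[6] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, 2004.

[7] P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, *Ann. Appl. Probab.* 25 (2015), 2809–2866.

[8] I. S. Mbalawata and S. Särkkä, Moment conditions for convergence of particle filters with unbounded importance weights, arXiv:1403.6585.

[9] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514.

[10] C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. II (1972), 583–602.

[11] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields* 138 (2007); arXiv:math/0604352.

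[12] L. H. Y. Chen, M. Raič and L. V. Thành, On the error bound in the normal approximation for Jack measures, arXiv:1902.03476.
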